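# Ordering Pipelined Query Operators on Shared Machines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to order the operators of a pipelined query when each operator is fixed to a machine and a machine may host several of them. The $n$ operators have independent selectivities of at most 1, and the cost of a plan is the largest load it puts on a machine. With one operator per machine this is the bottleneck metric of Burge, Munagala and Srivastava, and with a single machine it is their sum metric. Under tree or series-parallel precedence constraints, both extremes can be optimized exactly in polynomial time. We show that the placements in between are much harder, and we give nearly matching bounds.

For series-parallel constraints we give a randomized $O(\log^2 n)$-approximation. Even for trees, no factor $\log^{2-\delta}n$ with constant $\delta>0$ is possible unless NP has randomized quasi-polynomial-time algorithms. Under the same assumption, the threshold for disjoint chains is $\Theta(\log n/\log\log n)$. Without precedence constraints we give a $(10+\delta)$-approximation, and every factor below $3/2$ is NP-hard. If each machine hosts at most $q$ operators, the bottleneck-optimal plan is a $q$-approximation, and for constant $q\ge2$ every smaller factor is NP-hard, even for chains. Finally, if all selectivities are at most $1-\epsilon$, we give an $O(1/\epsilon)$-approximation for arbitrary precedence constraints.

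## 1. INTRODUCTION

A pipelined query passes a stream of data items through a collection of operators. Each operator spends some time on an item and may discard it, so the order of the operators determines how much work each one does. Precedence constraints restrict this order when one operator needs the output of another.

Burge, Munagala and Srivastava [4] studied how to maximize throughput in two scenarios:

1. **Bottleneck Metric**: Every operator has its own machine, as with calls to independent web services. A greedy algorithm finds an optimal plan under arbitrary precedence constraints [4, 22].
2. **Sum Metric**: All operators run on one machine. Arbitrary constraints make the problem hard [4], but it is solvable exactly for series-parallel constraints, which include chains and trees [19].

Many deployments fit neither scenario. A provider may serve several of the web services in a query from one server, and a stream processor may pin several operators to each node. Throughput is then limited by the busiest machine, whose load is a sum over its operators. We ask: *when both extremes are easy, how well can the placements between them be optimized?*

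Sharing couples decisions that are otherwise separate. Each time the plan halves the stream, it may have many sets of operators to choose from. On one machine these choices can be compared by a single number. On several machines, the choices made at different points of the pipeline compete for the same capacity.

We prove the following, for selectivities of at most 1 and any constant $\delta>0$:

1. **Trees and series-parallel constraints**: There is a randomized $O(\log^2 n)$-approximation (Theorem 3.6). Even for trees, a $\log^{2-\delta}n$-approximation would put NP in quasi-polynomial time (Theorem 4.6).
2. **Disjoint chains**: There is a randomized $O(\log n/\log\log n)$-approximation (Theorem 3.6). This is optimal up to a constant unless NP has algorithms running in time $N^{O(\log\log N)}$ (Theorem 4.3).
3. **No constraints**: There is a $(10+\delta)$-approximation (Theorem 3.2), and every factor below $3/2$ is NP-hard (Theorem 4.1).
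4. **At most $q$ operators per machine**: Ignoring the sharing and running the greedy algorithm of [4] loses a factor of at most $q$. For constant $q\ge2$ it is NP-hard to achieve $q-\delta$, even for chains (Theorem 4.3).
5. **Selectivities at most $1-\epsilon$**: There is a polynomial-time $O(1/\epsilon)$-approximation under arbitrary constraints (Theorem 3.7).

Our reductions are deterministic, so each lower bound also holds for randomized algorithms under the randomized form of its assumption.

After reviewing related work, we define the problem in Section 2. Section 3 gives the algorithms, Section 4 proves the lower bounds, and Section 5 concludes.

### 1.1 Related Work

We are not aware of earlier approximation or hardness results for a single plan under a general fixed placement. Benoit et al. [3] and Agrawal et al. [1] make the mapping of operators to processors part of the optimization. Condon et al. [8] and Deshpande and Hellerstein [9] give each filter its own processor and split the stream among many plans. The frameworks of [14, 15] handle rich cost structures, but they minimize one expected cost, whereas we minimize a maximum of expected costs.

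Our algorithms use several known tools. Cutting a plan at each halving of the stream goes back to Etzioni et al. [10] and is used in [4]. Section 3.1 combines knapsack-cover inequalities [6] with rounding in the style of Shmoys and Tardos [21]. Section 3.3 uses the tree sampling of Garg, Konjevod and Ravi [12], with conditional constraints as in [13, 16]. Exponential-moment bounds for such sampling appear in [13, 18]. Bamas, Li and Rohwedder [2] add packing constraints to general dynamic programs, obtaining polylogarithmic guarantees in quasi-polynomial time. What our problem needs in addition is a way to tolerate shortfalls: a constant-factor loss in the logarithm of a selectivity can be an exponential loss in cost. Section 3.2 reduces the problem to steps in which such a loss is harmless.

Our bound for chains uses one machine for each set of mutually exclusive choices, as in Chekuri and Khanna's hardness proof for vector scheduling [7]. The closest precedent for our bound for trees is the $\tilde\Omega(\log^2 n)$ hardness of shortest paths with vector costs, due to Carlson, Makarychev and Mosenzon [5]. They take tensor powers of a label cover instance and show that a load $y$ grows by $\Omega(\sqrt y)$ at each level. Our construction has the same form. Their analysis uses the fact that a path selects exactly one label for every vertex at every level. A query plan has no such obligation: it may run any subtree, branch unevenly, and reach only a small fraction of the intended number of leaves. We handle this with a weighted growth lemma and a potential function.

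## 2. PRELIMINARIES

A query consists of a set $\mathcal F$ of operators $f_1,\dots,f_n$ and a partial order $\prec$ of precedence constraints. Operator $f_i$ has a rational **cost** $c_i\ge0$ per item and a rational **selectivity** $\sigma_i\in(0,1]$. Selectivities are independent, so a set $S$ of operators passes a fraction $R[S]=\prod_{f_i\in S}\sigma_i$ of the items.

**Definition 2.1.** (Closed Set). *A set $S\subseteq\mathcal F$ is closed if $f_j\in S$ and $f_i\prec f_j$ imply $f_i\in S$.* □

A *plan* $\mathcal H$ is a linear order on $\mathcal F$ that extends $\prec$. We write $P_i(\mathcal H)$ for the set of operators before $f_i$, and say that $f_i$ *incurs* $R[P_i(\mathcal H)]\,c_i$. The plans of [4] may also be DAGs. This does not help here, because sorting a DAG topologically only enlarges each set $P_i$.

An order is *series-parallel* if it is built from single operators by two operations on disjoint parts. Parallel composition adds no constraints, and series composition puts all of the first part before all of the second. Such a decomposition can be found in polynomial time [23], and every induced suborder is again series-parallel. A *tree* is an order with one root in which every other operator has exactly one immediate prerequisite. Trees and disjoint chains are series-parallel.

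### 2.1 Shared-Machine Cost Metric

The input also partitions $\mathcal F$ into nonempty sets $\mathcal F_1,\dots,\mathcal F_m$, one for each machine. The *load* of a machine is the total incurred by its operators, and

$$\mathrm{cost}(\mathcal H)=\max_{1\le\mu\le m}\ \sum_{f_i\in\mathcal F_\mu}R[P_i(\mathcal H)]\,c_i .\tag{1}$$

**Definition 2.2.** (Query Optimization on Shared Machines). *Given the operators, their precedence constraints and their placement, find a plan minimizing (1). The minimum is denoted OPT.* □

Let $\beta$ be the minimum over plans of the largest amount incurred by a single operator. The greedy algorithm of [4, Theorem 3.6] finds a plan attaining $\beta$. If each machine hosts at most $q$ operators, this plan costs at most $q\beta$. Since $\beta\le\mathrm{OPT}$, it is a $q$-approximation.

### 2.2 Weights and Stages

Fix an integer $K\ge n$, and define the *weight* of $f_i$ as $w_i=\lceil K\log_2(1/\sigma_i)\rceil/K$. For every set $S$,

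$$2^{-w(S)}\le R[S]\le 2^{n/K}\,2^{-w(S)}.$$

In this subsection and in Section 3, we treat $2^{-w_i}$ as the selectivity of $f_i$. For $K=O(n/\delta)$ large enough, this loses a factor of at most $1+\delta$.

We also assume a number $B$ with $\mathrm{OPT}\le B\le(1+\delta)\mathrm{OPT}$. It is found by trying a geometric sequence of values covering $[\beta/2,n\beta]$, abandoning any run that fails, and keeping the best plan. If $\beta=0$, all costs are zero and there is nothing to do.

Let $c(S)$ be the vector whose $\mu$th coordinate is $\sum_{f_i\in S\cap\mathcal F_\mu}c_i$, and let $\|\cdot\|$ be the maximum norm. Put $T=\lfloor w(\mathcal F)\rfloor$, which is polynomial in the input length.

**Definition 2.3.** (Staging). *A staging is a sequence of closed sets $A_0,\dots,A_T$ with $A_T=\mathcal F$. The sets need not be nested. Its price is $\|\sum_t2^{-t}c(A_t)\|$. It has lag $\Delta\ge0$ if $w(A_t)\ge t+1-\Delta$ for all $t<T$.* □

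**Lemma 2.4.**

*(a) A staging with lag $\Delta$ and price $p$ yields a plan of cost at most $2^\Delta p$.*

*(b) There is a staging $S_0,\dots,S_T$ with lag 0 and price at most $4B$, such that $2^{-t}c_i\le2B$ whenever $f_i\in S_t$.*

*Proof.* (a) Run $A_0$, then the new operators of $A_1$, and so on, each batch in a feasible order. An operator $f_i$ that first appears in $A_t$ is preceded by weight at least $t-\Delta$. It therefore incurs at most $2^{\Delta-t}c_i$.

(b) Let $s_i$ be the weight preceding $f_i$ in an optimal plan, and put $S_t=\{f_i\mid s_i<t+1\}$. Each $S_t$ is a prefix of the plan and hence closed. We have $S_T=\mathcal F$, and $w(S_t)\ge t+1$ for $t<T$. Operator $f_i$ contributes at most $\sum_{t\ge\lfloor s_i\rfloor}2^{-t}c_i\le4\cdot2^{-s_i}c_i$ to its coordinate of the price. Finally, $f_i\in S_t$ gives $2^{-t}c_i\le2\cdot2^{-s_i}c_i\le2B$. □

## 3. APPROXIMATION ALGORITHMS

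We first treat queries without precedence constraints (Section 3.1). We then reduce the general problem to an augmentation step (Section 3.2). That step is solved for series-parallel constraints in Sections 3.3 and 3.4, and for bounded selectivities in Section 3.5.

### 3.1 Special Case: No Precedence Constraints

We use a standard rounding fact.

**Lemma 3.1.** *Let $y\in[0,1]^E$ be a vector on the edges of a bipartite multigraph. Suppose each vertex $z$ assigns numbers $a_{z,e}\ge0$ to its edges. In polynomial time we can find $\hat y\in\{0,1\}^E$ such that, at every vertex $z$,*

$$\Big|\sum_{e\ni z}a_{z,e}(\hat y_e-y_e)\Big|\le\max_{e\ni z}a_{z,e}.$$

*Proof.* At each vertex, sort the edges by decreasing $a_{z,e}$. Require each prefix sum of $\hat y$ to lie between the floor and the ceiling of the corresponding prefix sum of $y$. The prefixes on each side of the graph form a laminar family, so the system is totally unimodular. Since $y$ satisfies it, an integral solution can be found. The bound follows by summation by parts. □

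**Theorem 3.2.** *Without precedence constraints, there is a deterministic polynomial-time $(10+\delta)$-approximation for every constant $\delta>0$.*

*Proof.* For $t<T$, call $S$ a *$t$-cover* if $w(S)\ge t+1$ and $2^{-t}c_i\le2B$ for all $f_i\in S$. Weights are multiples of $1/K$, so the $t$-covers correspond to paths in the polynomial-size graph of the knapsack dynamic program. The convex hull $Q_t$ of their indicator vectors is thus a projection of a flow polytope. By linear programming, we find $x^t\in Q_t$ for all $t<T$ such that

$$\Big\|\,2^{-T}c(\mathcal F)+\sum_{t<T}\sum_i2^{-t}x^t_i\,c(\{f_i\})\Big\|\le4B.$$

Such vectors exist by Lemma 2.4(b).

Let $C_t=\{f_i\mid x_i^t\ge1/2\}$ and $D_t=\max\{0,\,t+1-w(C_t)\}$. The indicator vector of every $t$-cover satisfies

$$\sum_{f_i\notin C_t}\min\{w_i,D_t\}\,x_i\ge D_t,$$

and hence so does $x^t$.

Form a bipartite multigraph between the indices $t<T$ and the machines. For each $f_i\notin C_t$ with $x_i^t>0$, join $t$ to the machine of $f_i$ by an edge with value $y=2x_i^t$. Give this edge the number $\min\{w_i,D_t\}$ at $t$, and the number $2^{-t}c_i\le2B$ at the machine. Apply Lemma 3.1, and let $A_t$ consist of $C_t$ and the operators whose edges at $t$ are rounded up.

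Then $w(A_t)\ge w(C_t)+2D_t-D_t\ge t+1$. With $A_T=\mathcal F$, the price is at most $2\cdot4B+2B=10B$. Lemma 2.4(a) and a rescaling of $\delta$ finish the proof. □

### 3.2 General Case

With precedence constraints, we will only be able to collect a constant fraction of a required weight. We therefore build each $A_t$ in steps of constant weight. Early steps can use operators that the optimal plan runs long before stage $t$, and these are exponentially cheap at the scale of stage $t$.

An *extension* of a closed set $A$ is a set $E$, disjoint from $A$, such that $A\cup E$ is closed.

**Definition 3.3.** (Augmentation). *The input is a list of closed sets $A_t$ and numbers $b_t>0$, for $t\in I$. It is promised that there are extensions $E_t$ of $A_t$ with $w(E_t)\ge1$ and $\|\sum_tb_tc(E_t)\|\le1$. For $\alpha\ge1$ and $0<\gamma\le1$, an $(\alpha,\gamma)$-routine returns extensions $E'_t$ with $w(E'_t)\ge\gamma$ and $\|\sum_tb_tc(E'_t)\|\le\alpha$.* □

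```
Algorithm Staged
1. A_t ← ∅ for t = 0, ..., T−1;  A_T ← F
2. for d = T−1 down to 0
3.    while I = { t < T | w(A_t) < t − d } is not empty
4.       call the routine on (A_t), t ∈ I, with b_t = 2^(d−t) / (4B)
5.       add the returned extension to A_t for every t ∈ I
6. return the plan given by Lemma 2.4(a)
```

**Figure 1: Reduction to Augmentation**

**Lemma 3.4.** *Given an $(\alpha,\gamma)$-routine, Algorithm Staged makes at most $nT$ calls and returns a plan of cost $O(\alpha/\gamma)\cdot B$.*

*Proof.* We first check the promise. If $t\in I$ in phase $d$, then $0<t-d<T$. With the sets of Lemma 2.4(b), $E_t=S_{t-d}\setminus A_t$ is an extension of $A_t$. Its weight exceeds $(t-d+1)-(t-d)=1$. Moreover,

$$\Big\|\sum_{t\in I}b_tc(E_t)\Big\|\le\frac1{4B}\Big\|\sum_{t\in I}2^{-(t-d)}c(S_{t-d})\Big\|\le1.$$

At the start of phase $d$ we have $w(A_t)\ge t-d-1$ for all $t<T$. This is trivial in the first phase and follows from Line 3 afterwards. Each call adds weight at least $\gamma$, and so at least one operator, to every set indexed by $I$. A phase therefore makes at most $\min\{n,\lceil1/\gamma\rceil\}$ calls.

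A call in phase $d$ raises the price by at most $4\alpha B\,2^{-d}$. The set $A_T$ contributes at most $4B$, by Lemma 2.4(b). The final price is thus at most $8\alpha\lceil1/\gamma\rceil B+4B$. The final staging has lag 1, so Lemma 2.4(a) applies. □

### 3.3 Series-Parallel Constraints

The extensions of $A_t$ are the closed sets of the order induced on $\mathcal F\setminus A_t$. We represent them by a *choice tree*. This is a rooted tree in which each node $v$ is labeled by a set $\Lambda_v$ of operators, and the children of each node are divided into *groups*. A *selection* is a set of nodes that contains the root, contains the parent of each of its other nodes, and has at most one node from each group.

The root has the empty label. Its groups are defined by recursion on the order:

- A single operator gives one group with one node, labeled by that operator.
- A parallel composition gives the groups of both parts.
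- The series composition of $P$ followed by $P'$ gives one group with two nodes. One is labeled $\emptyset$ and has the groups of $P$ below it. The other is labeled by all of $P$ and has the groups of $P'$ below it.

By induction, the labels in a selection are disjoint, and the unions of labels over selections are exactly the closed sets. The tree has at most $3n$ nodes.

For disjoint chains we use a tree of depth one with the same properties. It has one group for each chain, whose nodes are labeled by the nonempty initial segments of that chain.

Build a choice tree for every $t\in I$. For a node $v$ of tree $t$, put $g_v=\min\{1,w(\Lambda_v)\}$, and let $a_v^\mu$ be the $\mu$th coordinate of $b_tc(\Lambda_v)$. Let $D(u)$ consist of $u$ and its descendants. We find $x\ge0$, equal to 1 at every root, such that

$$\begin{aligned}
\textstyle\sum_{v\in\Gamma}x_v&\le x_u&&\text{for each group }\Gamma\text{ of children of }u,\\
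\textstyle\sum_{v\in\text{tree }t}g_vx_v&\ge1&&\text{for each }t,\\
\textstyle\sum_{v\in D(u)}(g_v/2)\,x_v&\le x_u&&\text{for each }u,\\
\textstyle\sum_{v\in D(u)}a_v^\mu x_v&\le x_u&&\text{for each }u,\mu,\\
\textstyle\sum_{\text{all }v}a_v^\mu x_v&\le1&&\text{for each }\mu.
\end{aligned}\tag{2}$$

This linear program is feasible. A selection representing $E_t$ has $g$-total at least 1. Delete its leaves one at a time until the total is at most 2. Since $g_v\le1$, the total stays at least 1. The indicator vectors of the resulting selections satisfy (2).

Now delete every node with $x_v<1/(6n)$, which also removes its descendants. The second constraint still holds with $1/2$ in place of 1, and the other constraints remain valid.

To *sample* a tree, start by selecting its root. For each selected node $u$ and each of its groups, independently select at most one node, taking $v$ with probability $p_v=x_v/x_u$. Node $v$ is then selected with probability $x_v$. Call a sample *successful* if its $g$-total is at least $1/4$.

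The routine resamples each tree, independently of the others, until it obtains a successful sample. It takes the union of that sample's labels as $E'_t$, so $w(E'_t)\ge1/4$.

### 3.4 Analysis of the Sampling

Put $\lambda=1/(4\ln6n)$. The next bound does not depend on the depth of the tree.

**Lemma 3.5.** *Fix one tree and numbers $z_v\ge0$ with $\sum_{v\in D(u)}z_vx_v\le x_u$ for all $u$. Let $X$ be the sum of $z_v$ over a sample. Then $\mathbb E\,e^{\lambda X}\le e^{2\lambda\,\mathbb EX}$.*

*Proof.* Let $X_u$ be the part of $X$ that comes from $D(u)$. Define

$$\nu_u=\mathbb E[X_u\mid u\text{ selected}]\le1,\qquad\lambda_u=\lambda+4\lambda^2\ln(6nx_u)\in[\lambda,2\lambda].$$

We show from the leaves upward that $\mathbb E[e^{\lambda X_u}\mid u\text{ selected}]\le e^{\lambda_u\nu_u}$. The lemma is the case of the root.

For a child $v$ of $u$, put $s_v=\lambda_v\nu_v\in[0,1]$. By induction, the conditional expectation at $u$ is at most

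$$e^{\lambda z_u}\prod_\Gamma\Big(1+\sum_{v\in\Gamma}p_v(e^{s_v}-1)\Big)\le e^{\lambda z_u}\prod_{v\text{ child of }u}\big(1+p_v(e^{s_v}-1)\big).$$

For $s,p\in[0,1]$ we have $1+p(e^s-1)\le\exp(ps+p(1-p)s^2)$. This follows by applying $e^y\le1+y+y^2$, valid for $|y|\le1$, to $s$ times a centered Bernoulli variable. Also,

$$(1-p_v)s_v^2\le\ln(1/p_v)\cdot4\lambda^2\nu_v=(\lambda_u-\lambda_v)\nu_v.$$

The factor for $v$ is therefore at most $e^{\lambda_up_v\nu_v}$. Since $\nu_u=z_u+\sum_vp_v\nu_v$, the claim follows. □

**Theorem 3.6.** *There are randomized algorithms, running in expected polynomial time, that always achieve the ratio $O(\log n\cdot\log2m)=O(\log^2n)$ for series-parallel constraints, and the ratio $O(\log n/\log\log n)$ for disjoint chains.*

*Proof.* By Lemma 3.4, it suffices to give $(\alpha,1/4)$-routines with these values of $\alpha$. Suppose that:

(i) a sample is successful with probability at least $p$;

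(ii) every $X$ as in Lemma 3.5 satisfies $\mathbb E\,e^{\theta X}\le e^{\kappa\mathbb EX}$.

Since $e^{\theta X}-1\ge0$, Bernoulli's inequality gives

$$\mathbb E[e^{\theta X}\mid\text{success}]\le1+\frac{e^{\kappa\mathbb EX}-1}p\le e^{\kappa\mathbb EX/p}.$$

Fix a machine $\mu$ and take $z_v=a_v^\mu$ in every tree. The trees are sampled independently, and the values $\mathbb EX$ sum to at most 1 by the last constraint of (2). Hence the $\mu$th coordinate $W_\mu$ of $\sum_tb_tc(E'_t)$ satisfies $\mathbb E\,e^{\theta W_\mu}\le e^{\kappa/p}$. By Markov's inequality and a union bound, with probability at least $1/2$ every $W_\mu$ is at most

$$\alpha=(\kappa/p+\ln2m)/\theta.$$

We repeat the sampling until this happens.

It remains to find $p$, $\theta$ and $\kappa$. Let $Y$ be the variable $X$ for $z_v=g_v/2$, so that $1/4\le\mathbb EY\le1$. A sample with $Y\ge\mathbb EY/2$ is successful. By the Paley–Zygmund inequality, this has probability at least $1/(64\,\mathbb EY^2)$.

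*Series-parallel constraints.* Lemma 3.5 gives (ii) with $\theta=\lambda$ and $\kappa=2\lambda$. It also gives $\mathbb EY^2\le2(e^{2\lambda}-1)/\lambda^2\le8/\lambda$. So we may take $p=\lambda/512$, and $\alpha=O(\log n\cdot\log2m)$.

*Chains.* The tree has depth one, and the condition on $z$ at a leaf says that $z_v\le1$. Thus $X$ is a sum of independent variables in $[0,1]$, one for each group. Then (ii) holds for every $\theta>0$ with $\kappa=e^\theta-1$. Also $\mathbb EY^2\le\mathbb EY+(\mathbb EY)^2\le2$, so we may take $p=1/128$. Choosing $\theta=\ln\ln(16n)$ gives $\alpha=O(\log n/\log\log n)$. □

### 3.5 Selectivities Bounded Away from One

For one machine and selectivities in $[\epsilon,1-\epsilon]$, a constant-factor algorithm with running time exponential in $1/\epsilon$ is given in [4]. For fixed $\epsilon$, a constant factor is available under every placement.

**Theorem 3.7.** *If every selectivity is at most $1-\epsilon$, there is a deterministic $O(1/\epsilon)$-approximation for arbitrary precedence constraints. Its running time is bounded by a polynomial that does not depend on $\epsilon$.*

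*Proof.* Every weight is at least $\epsilon$. Call $f_i$ *available* for $t$ if $\{f_i\}$ is an extension of $A_t$. Each promised extension $E_t$ is nonempty, and its minimal elements are available.

Regard each $t\in I$ as a job. Its processing time on machine $\mu$ is the least value of $b_tc_i$ over available operators $f_i\in\mathcal F_\mu$, or $\infty$ if there is none. By the promise, these jobs have a schedule of makespan at most 1. The 2-approximation for unrelated machines [17] is therefore a $(2,\epsilon)$-routine, and Lemma 3.4 applies. □

## 4. HARDNESS OF APPROXIMATION

We treat unconstrained operators, chains and trees in turn. Selectivities in this section are exact, and $N$ denotes the size of a 3-CNF formula, which we assume is sufficiently large.

### 4.1 NP-hardness without Precedence Constraints

**Theorem 4.1.** *Every approximation factor below $3/2$ is NP-hard, even without precedence constraints and with all selectivities equal.*

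*Proof.* For unrelated machines with processing times $p_{t,\mu}\in\{1,2,3\}$, it is NP-hard to distinguish makespan at most 2 from makespan at least 3 [17]. Let the jobs be $t=0,\dots,J-1$. Fix $\delta\in(0,1)$ and put $Q=\lceil3J/\delta\rceil$.

For each job $t$ and each of the $m$ machines $\mu$, create an operator on $\mu$ with cost $p_{t,\mu}Q^{mt}$ and selectivity $1/Q$. Number the positions of a plan from 0.

Given a schedule of makespan at most 2, order the operators by job. Within each job, put the operator on its assigned machine first. That operator incurs $p_{t,\mu}$, and each of the others incurs at most $3/Q$. The cost is at most $2+\delta$.

Conversely, take a plan of cost below 3. An operator of job $t$ placed before position $mt$ would incur at least $Q\ge3$. By downward induction on $t$, the operators of job $t$ fill positions $mt,\dots,mt+m-1$. The first of them, say on machine $\mu$, incurs $p_{t,\mu}$. Assigning job $t$ to $\mu$ gives makespan below 3. □

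### 4.2 Chains

A *label cover* instance is a bipartite graph $(U\cup V,E)$ with label sets $\Sigma_U,\Sigma_V$ and a map $\pi_e:\Sigma_U\to\Sigma_V$ for each edge. A labeling *satisfies* $e=uv$ if $\pi_e$ maps the label of $u$ to the label of $v$. An *option* is a pair consisting of a vertex and one of its possible labels.

**Theorem 4.2.** (Raz [20]; see Feige [11]). *There is a constant $c_0>0$ such that, for every integer $r\ge1$, a 3-CNF formula can be transformed in time $N^{O(r)}$ into a biregular label cover instance with the following properties. The degrees and $|\Sigma_U|$ are $2^{O(r)}$, and $\Sigma_V=\{0,1\}^r$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $2^{-c_0r}$ of the edges.*

We may assume that the graph is regular with $|U|=|V|$. To arrange this, replace each vertex by as many copies as its degree, and join all copies of adjacent vertices using the same map. Choosing a random copy of each vertex shows that the best satisfiable fraction is unchanged. By taking disjoint copies of the whole instance, we may also assume $|U|\ge N$.

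Our next two constructions use *unit operators*, with cost 1 and selectivity 1, and *filters*, with cost 0 and selectivity $1-\theta$. Every operator of cost 0 has its own machine.

**Theorem 4.3.** *Suppose the precedence constraints are disjoint chains.*

*(a) For all constants $q\ge2$ and $\delta>0$, the factor $q-\delta$ is NP-hard, even when each machine hosts at most $q$ operators.*

*(b) For some constant $c>0$, a polynomial-time $(c\log n/\log\log n)$-approximation implies $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$.*

*Proof.* Let $\delta\le1/2$, $s=\lceil\ln(q/\delta)\rceil$ and $\theta=s/|U|$. For the parameters used below, $\theta\le\delta$. Choose $r=O(\log(q/\delta))$ such that $2^{-c_0r}<\delta/(2sq^2)$.

Call a set of $q$ options $(u_1,a_1),\dots,(u_q,a_q)$ on $U$ a *conflict* if one of the following holds:

- all the $u_i$ are the same vertex;
- the $u_i$ have a common neighbor $v$ for which the labels $\pi_{u_iv}(a_i)$ are pairwise distinct.

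Create one machine for each conflict. For each option on $U$, create a chain with one unit operator on each machine whose conflict contains the option, followed by a filter. Each machine hosts at most $q$ operators, and $n\le N^{O(r)}2^{O(rq)}$.

*Satisfiable case.* First run the chains of the $|U|$ options of a satisfying labeling. A conflict contains at most one of these options, so each load is at most 1 so far. The surviving fraction of the stream is at most $e^{-s}\le\delta/q$. The remaining operators add at most $\delta$ to each load. Hence $\mathrm{OPT}\le1+\delta$.

*Unsatisfiable case.* Take any plan, and let $Y$ be the set of options of its first $J=\lfloor\delta/\theta\rfloor\ge\delta|U|/(2s)$ filters. Each unit operator in their chains incurs at least $(1-\theta)^J\ge1-\delta$. So if $Y$ contains a conflict, the plan costs at least $q(1-\delta)$.

Suppose $Y$ contains no conflict. Then it involves at least $J/q$ vertices of $U$. Also, each $v\in V$ sees fewer than $q$ labels of the form $\pi_{uv}(a)$ with $(u,a)\in Y$. Label each involved vertex of $U$ by one of its options in $Y$, and label each $v$ by a random label among those it sees. Vertices left over are labeled arbitrarily. The expected fraction of satisfied edges is at least $J/(q^2|U|)\ge\delta/(2sq^2)$, a contradiction.

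The gap is therefore $q(1-\delta)/(1+\delta)$, which proves (a) after rescaling $\delta$. For (b), take $\delta=1/2$ and $q=\lceil\log N\rceil$. The gap is $q/3$, and $\log n=O(\log N\log\log N)=O(q\log q)$. □

### 4.3 Trees

Let $k=|U|+|V|$, and let $\Omega$ be the set of options on both sides. A *signed character* is a function $\chi(b)=\pm(-1)^{\langle z,b\rangle}$ on $\{0,1\}^r$, where $z\in\{0,1\}^r$. For each edge $e=uv$ and each signed character $\chi$, define the *test*

$$Z(e,\chi)=\{(u,a)\mid\chi(\pi_e(a))=1\}\ \cup\ \{(v,b)\mid\chi(b)=-1\}.$$

The tests $Z(e,\chi)$ and $Z(e,-\chi)$ partition the options of $u$ and $v$. A labeling that satisfies every edge has exactly one option in every test.

In the unsatisfiable case, every sparse weighting of the options gives some test noticeably more than its share.

**Lemma 4.4.** *Let $\alpha\ge1$, and suppose that no labeling satisfies more than a fraction $1/(16\alpha^3)$ of the edges. Let $\varphi:\Omega\to\mathbb R_{\ge0}$ be such that every test contains at most $\alpha$ points of the support of $\varphi$. Then some test $Z$ has*

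$$\varphi(Z)\ge\Big(1+\frac1{4\sqrt\alpha}\Big)\frac{\varphi(\Omega)}k.$$

*Proof.* Put $\Phi=\varphi(\Omega)/k$, and assume $\Phi>0$. For $e=uv$, let $\rho_e$ be half the total weight of the options of $u$ and $v$. By regularity, the average of $\rho_e$ over the edges is $\Phi$. Of two complementary tests on $e$, one has weight at least $\rho_e$. So we are done unless $\rho_e<2\Phi$ for all $e$, which we now assume. Complementary tests also show that $u$ and $v$ together have at most $2\alpha$ options in the support.

Call $e$ *matched* if the support contains options $(u,a)$ and $(v,b)$ with $\pi_e(a)=b$. Label each vertex by a random one of its supported options, if it has any. A matched edge is satisfied with probability at least $1/\alpha^2$. Hence at most a fraction $1/(16\alpha)$ of the edges are matched, and they contribute at most $\Phi/(8\alpha)$ to the average of $\rho_e$. Some unmatched edge $e=uv$ therefore has

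$$\rho_e\ge\Big(1-\frac1{8\alpha}\Big)\Phi.$$

Define $h(b)=\sum_{a:\,\pi_e(a)=b}\varphi(u,a)-\varphi(v,b)$. Then

$$\varphi(Z(e,\chi))=\rho_e+\frac12\sum_b\chi(b)h(b).$$

Because $e$ is unmatched, no terms of $h$ cancel, so $\|h\|_1=2\rho_e$. The support of $h$ has at most $2\alpha$ points, so $\|h\|_2\ge2\rho_e/\sqrt{2\alpha}$.

By Parseval's identity, the mean of $(\sum_b\chi(b)h(b))^2$ over the characters is $\|h\|_2^2$. Choosing the sign of $\chi$, we obtain $\sum_b\chi(b)h(b)\ge\|h\|_2$. For this test,

$$\varphi(Z(e,\chi))\ge\Big(1+\frac1{\sqrt{2\alpha}}\Big)\Big(1-\frac1{8\alpha}\Big)\Phi\ge\Big(1+\frac1{4\sqrt\alpha}\Big)\Phi.\qquad\square$$

**Lemma 4.5.** *Given a 3-CNF formula and an integer $\alpha\ge\log N$, we can construct, in time $N^{O(\sqrt\alpha\log^2\alpha)}$, an instance whose precedence constraints form a tree. If the formula is satisfiable, then $\mathrm{OPT}\le2$. Otherwise, $\mathrm{OPT}>\alpha/2$.*

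*Proof.* Choose $r=O(\log\alpha)$ with $2^{-c_0r}\le1/(16\alpha^3)$, and put $L=\lceil32\sqrt\alpha\ln\alpha\rceil$. The instance is as follows.

- For $1\le\ell\le L$, there is a machine for each $\ell$-tuple $(Z_1,\dots,Z_\ell)$ of tests.
- For $1\le\ell\le L$, each string $y\in\Omega^\ell$ has a *block*. This is a chain with one unit operator on each machine $(Z_1,\dots,Z_\ell)$ for which $y\in Z_1\times\dots\times Z_\ell$. Blocks are nonempty, since every option lies in some test.
- The blocks of length-1 strings follow a root operator of cost 0 and selectivity 1. The block of a longer string follows the block of the string obtained by deleting its last symbol.
- The block of each $y\in\Omega^L$ is followed by a filter.

The constraints form a tree, and $n\le N^{O(rL)}$. Put $\theta=\lceil\ln n\rceil/k^L$. Since $\ln n=O(L^2\log N)$ and $k\ge N$, we have $\theta\le1/2$.

*Satisfiable case.* Let $O$ be the set of $k$ options of a satisfying labeling. Run the root, then the blocks of $O,O^2,\dots,O^L$, and then the $k^L$ filters of $O^L$. Every test contains exactly one element of $O$, so every machine has load at most 1 so far. The surviving fraction of the stream is at most $(1-\theta)^{k^L}\le1/n$. All remaining operators together incur at most 1.

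*Unsatisfiable case.* Suppose some plan costs at most $\alpha/2$. Let $Y\subseteq\Omega^L$ be the set of strings of its first $J=\lfloor1/(2\theta)\rfloor\ge1/(4\theta)$ filters. Let $Y_\ell$ be the set of length-$\ell$ prefixes of strings in $Y$.

The block of every string in $Y_\ell$ runs before the $J$th filter. Each of its operators therefore incurs at least $(1-\theta)^J\ge1/2$. The bound on the loads gives

$$|Y_\ell\cap(Z_1\times\dots\times Z_\ell)|\le\alpha\qquad\text{for all }\ell\text{ and all tests }Z_1,\dots,Z_\ell.\tag{3}$$

We now choose tests $Z_1,\dots,Z_L$ one at a time, tracking the potential

$$\Phi_\ell=k^{\ell-L}\,\big|\{y\in Y\mid y_i\in Z_i\text{ for all }i\le\ell\}\big|.$$

Initially $\Phi_0=J/k^L\ge1/(4\lceil\ln n\rceil)$. Given $Z_1,\dots,Z_\ell$ with $\ell<L$, define for each option $o$

$$\varphi(o)=k^{\ell+1-L}\,\big|\{y\in Y\mid y_i\in Z_i\text{ for all }i\le\ell,\text{ and }y_{\ell+1}=o\}\big|.$$

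Then $\varphi(\Omega)/k=\Phi_\ell$, and choosing $Z_{\ell+1}=Z$ makes $\Phi_{\ell+1}=\varphi(Z)$.

Distinct supported options in a test $Z$ give distinct elements of $Y_{\ell+1}\cap(Z_1\times\dots\times Z_\ell\times Z)$. By (3), there are at most $\alpha$ of them. Lemma 4.4 thus provides a test $Z_{\ell+1}$ with

$$\Phi_{\ell+1}\ge\Big(1+\frac1{4\sqrt\alpha}\Big)\Phi_\ell\ge e^{1/(8\sqrt\alpha)}\,\Phi_\ell.$$

After $L$ steps, $\Phi_L\ge\alpha^4/(4\lceil\ln n\rceil)$. Since $\alpha\ge\log N$, we have $\ln n=O(\alpha^{3/2}\log^2\alpha)$, and so $\Phi_L>\alpha$. But $\Phi_L=|Y\cap(Z_1\times\dots\times Z_L)|$, which is at most $\alpha$ by (3). This is a contradiction. □

**Theorem 4.6.** *Suppose the precedence constraints form a tree.*

*(a) For every constant $\delta>0$, a polynomial-time $\log^{2-\delta}n$-approximation implies $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{\mathrm{polylog}\,N})$.*

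*(b) A polynomial-time $O(\log^2n/(\log\log n)^7)$-approximation implies $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{N^\delta})$.*

*Proof.* In Lemma 4.5 we have $\log n=O(\sqrt\alpha\log^2\alpha\cdot\log N)$, and an $(\alpha/4)$-approximation decides the formula.

For (a), assume $\delta<1$ and take $\alpha=\lceil\log^{4/\delta}N\rceil$. The reduction takes quasi-polynomial time, and

$$\log^{2-\delta}n\le\alpha^{(1/2+\delta/4)(2-\delta)+o(1)}=\alpha^{1-\delta^2/4+o(1)}<\alpha/4.$$

For (b), fix any $\delta>0$ and take $\alpha=\lceil N^\delta\rceil$. Then $\log n=O(\sqrt\alpha\log^3\alpha)$, so $\log^2n/(\log\log n)^7=O(\alpha/\log\alpha)$. The reduction and the algorithm together take time at most $2^{N^\delta}$. □

The hard instances for chains and trees use operators of selectivity 1, and filters of selectivity close to 1. Theorem 3.7 shows that selectivities near 1 are necessary for any superconstant lower bound.

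## 5. CONCLUSIONS

We have studied operator ordering when the placement of operators lies between the bottleneck and sum scenarios. For selectivities of at most 1, three classes of queries that are exactly solvable at both extremes separate once machines are shared. Under the complexity assumptions stated above, the best ratio is a constant without precedence constraints, $\Theta(\log n/\log\log n)$ for chains, and $\log^{2-o(1)}n$ for trees and series-parallel constraints. When a machine hosts at most a constant number $q$ of operators, no polynomial-time algorithm has a better worst-case ratio than the greedy bottleneck algorithm unless P = NP.

Two gaps remain: the constant between $3/2$ and 10 for unconstrained operators, and the power of $\log\log n$ for trees. It is also open whether a polylogarithmic ratio is possible for trees when selectivities may exceed 1, in which case plans with parallel branches become useful.
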